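\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Exact Peak Rate of Small Shared Caches under Uncoded Prefetching for All but Boundedly Many Library Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded caching with shared caches, $K$ users are served by $\Lambda$ caches of size $M$. The optimal peak rate under uncoded prefetching is known when the library has $N\ge K$ files. We study $N\le K$, where requests may have to repeat, for small caches, $M\le N/\Lambda$. For every association profile with at most $\cL_1$ users per cache, we determine the optimal peak rate under uncoded prefetching for all but at most $\cL_14^{\cL_1}$ values of $N$, however large $\Lambda$ is. For the remaining values we determine it within $\cL_1/(8\Lambda)$. With $L$ users at each cache, $N\ge 2L$ and $\Lambda\ge N/L+4^L$, the rate is $N-M(N+L)/(2L)$. For $M>0$ this exceeds the bound given by the generalized independence number unless $L$ divides $N$. The converse covers nonlinear delivery. Whenever the rate is determined exactly, concatenation with a shortened Hamming code gives an optimal single error correcting delivery scheme for the usual prefetching at $M=N/\Lambda$. For the usual prefetching we also find all the cache sizes at which the generalized independence number is tight for every demand.
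\end{abstract}

\section{INTRODUCTION}
Coded caching \cite{MaN} uses content stored near the users to make one transmission useful to several of them. The caches are filled in a placement, or prefetching, phase. The demands are revealed afterwards and are served by a broadcast in the delivery phase. When each user has its own cache and prefetching is uncoded, the optimal rate is known for any number of files \cite{WTP,YMA}.

In the Shared Cache (SC) model of Parrinello, \"Unsal and Elia \cite{PUE}, several users read the same cache. The optimal peak rate under uncoded prefetching is found in \cite{PUE} when there are at least as many files as users. With fewer files, the sets requested at different caches can overlap in complicated ways. Karat, Dey, Thomas and Rajan \cite{KDTR} treat such demands by running the scheme of \cite{YMA} in rounds, and they compare the result with the generalized independence number $\alpha$ of the induced index coding problem. For distinct demands they show that $\alpha$ equals the min-rank $\kappa$, which makes concatenation with a classical code an optimal linear error correcting delivery scheme. For non-distinct demands their bounds do not meet in general. This leaves open both the optimal rate and the optimality of concatenation.

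The same delivery problem arises when one user requests several files. For that model, order-optimal schemes are given in \cite{JTLC}. Wei and Ulukus \cite{WeU} settle certain cases under symmetric placement, with converses based on virtual users and, for linear codes, on interference alignment. A decentralized version of the scheme of \cite{KDTR} appears in \cite{PeR}. Small shared caches with coded prefetching, which we do not consider, are studied in \cite{XGW}.

The converses in \cite{WTP,YMA,PUE,KDTR} are all forms of the bound by $\alpha$, also called the acyclic bound. One might therefore expect this bound to give the peak rate of shared caches for every number of files. We show that it does not, and we find the correct expression for small caches. The contributions are as follows.
\begin{itemize}
\item A delivery scheme is given for $M\le N/\Lambda$, every profile and every demand. Each transmission combines at most two symbols (Section \ref{sec:scheme}).
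\item A lower bound stronger than $\alpha$ is proved for uncoded prefetching and arbitrary delivery. It needs a run of equally populated caches, whose length is bounded in terms of their population alone (Section \ref{sec:converse}).
\item These results give the optimal peak rate under uncoded prefetching for $M\le N/\Lambda$, every profile, and all but at most $\cL_14^{\cL_1}$ values of $N\le K$, where $\cL_1$ is the largest cache population. For the same values of $N$ and SC prefetching at $M=N/\Lambda$, concatenation is optimal among all error correcting delivery schemes, for one error over any field and for several errors over large fields (Section \ref{sec:optimal}).
\item For SC prefetching with each subfile stored in $t$ caches, $\alpha$ is achievable with long subfiles for all profiles and demands if and only if $t=0$ or $t\ge\Lambda-2$ (Section \ref{sec:alpha}).
\end{itemize}
The peak rate at intermediate cache sizes is not determined here.

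We write $[n]=\{1,\ldots,n\}$, and $\binom nk=0$ unless $0\le k\le n$. The field with $q$ elements is $\mathbb{F}_q$, and entropies are taken to base $q$. The least length of a linear code over $\mathbb{F}_q$ with dimension $k$ and minimum distance at least $d$ is $N_q[k,d]$.

\section{Preliminaries and Background}
\label{sec:prelim}
This section recalls the index coding bounds of \cite{DSC}, describes the model, and evaluates $\alpha$ for SC prefetching.

\subsection{Index Coding Problem}
A source holds messages from $\mathbb{F}_q$. Each receiver wants one message and knows some of the others. The least length of a linear broadcast that satisfies all receivers is the min-rank $\kappa$. A set $H$ of messages is a \emph{generalized independent set} if every nonempty $H'\subseteq H$ contains a message wanted by a receiver that knows no member of $H'$. The largest size of such a set is $\alpha$.

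By \cite{DSC}, the least length $\cN$ of a linear index code correcting $\delta$ errors satisfies
\begin{equation}
N_q[\alpha,2\delta+1]\le \cN\le N_q[\kappa,2\delta+1].
\label{eq:dsc}
\end{equation}
In particular $\alpha\le\kappa$. The upper bound comes from \emph{concatenation}, in which the output of an index code is encoded with a classical error correcting code.

\subsection{Error Correcting Coded Caching Scheme}
The server holds $N$ independent files $X^1,\ldots,X^N$, each uniform on $\mathbb{F}_q^F$. Cache $\lambda\in[\Lambda]$ serves $\cL_\lambda$ users. The association profile satisfies $\cL_1\ge\cdots\ge\cL_\Lambda\ge1$, and $K=\sum_\lambda\cL_\lambda$. In an \emph{uncoded prefetching}, cache $\lambda$ stores a subset $Z^n_\lambda$ of the symbols of each file $X^n$, with at most $MF$ symbols in total. The prefetching may depend on the association.

For a demand $\mathbf d\in[N]^K$, let $\cD_\lambda$ be the set of files requested at cache $\lambda$. We call $\cD_1,\ldots,\cD_\Lambda$ the \emph{demand sets}. A delivery of rate $R$ is an arbitrary function $Y\in\mathbb{F}_q^{RF}$ of the files such that, for each $\lambda$, $Y$ and the content of cache $\lambda$ determine the files in $\cD_\lambda$. It corrects $\delta$ errors if this remains true when any $\delta$ or fewer symbols of $Y$ are altered.

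The peak rate $R^*_{\text{worst}}(M)$ is the infimum, over $F$ and all uncoded prefetchings, of the rate needed for the worst demand with $\delta=0$. The average rate $R^*_{\text{avg}}(M)$ is defined in the same way for a uniformly random demand.

\subsection{Shared Cache Scheme}
Let $t=\Lambda M/N$ be an integer. SC prefetching \cite{PUE} splits file $X^n$ into subfiles $X^n_{\cT}$, one for each $t$-subset $\cT\subseteq[\Lambda]$, and stores $X^n_\cT$ in the caches of $\cT$. Each subfile has $P$ symbols, so $F=P\binom\Lambda t$. The SC delivery scheme of \cite{PUE} serves any demand with
\begin{equation}
P\sum_{i=1}^{\Lambda}\cL_i\binom{\Lambda-i}{t}
\label{eq:pue}
\end{equation}
transmissions, each a sum of at most $t+1$ symbols.

A demand $\mathbf d$ induces an index coding problem whose messages are the symbols of the files. We denote its parameters by $\alpha(\mathbf d)$ and $\kappa(\mathbf d)$. The independent sets in the next lemma are those of \cite{KDTR}, taken for an arbitrary order of the caches.

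\begin{lem}
\label{lem:alpha}
For SC prefetching,
$$\alpha(\mathbf d)=P\max\sum_{i=1}^{\Lambda}\big|\cD_{\lambda_i}\setminus(\cD_{\lambda_1}\cup\cdots\cup\cD_{\lambda_{i-1}})\big|\binom{\Lambda-i}{t},$$
where the maximum is over all orderings $\lambda_1,\ldots,\lambda_\Lambda$ of the caches.
\end{lem}
\begin{IEEEproof}
Given an ordering, let $H_i$ consist of the symbols that belong to files first requested at $\lambda_i$ and are stored in none of $\lambda_1,\ldots,\lambda_i$. Take a nonempty $H'\subseteq\bigcup_iH_i$, and let $i$ be least with $H'\cap H_i\ne\emptyset$. Cache $\lambda_i$ wants a member of $H'$ and stores none. So $\bigcup_iH_i$ is a generalized independent set, and its size is $P$ times the displayed sum.

Conversely, let $H$ be a generalized independent set. Choose a cache $\lambda_1$ that wants a member of $H$ and stores none, and delete from $H$ the symbols of the files in $\cD_{\lambda_1}$. Repeat until nothing is left. The chosen caches are distinct, and the symbols deleted in step $i$ lie in $H_i$.
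\end{IEEEproof}

The following notation is used for $N\le K$. Let $j$ be the least index with $\cL_1+\cdots+\cL_j\ge N$, and put
$$L=\cL_j,\qquad b=N-(\cL_1+\cdots+\cL_{j-1})\in[L].$$
Partition $[N]$ into consecutive \emph{blocks} $\cB_1,\ldots,\cB_j$ of sizes $\cL_1,\ldots,\cL_{j-1},b$. Define
\begin{equation}
s=\sum_{i=1}^{j}\big(N-\cL_1-\cdots-\cL_{i-1}\big),\qquad \eps=\frac{b(L-b)}{2L}.
\label{eq:s}
\end{equation}
If $\cL_1=\cL_j$, then $N=(j-1)L+b$, and substitution gives
\begin{equation}
s-\eps=\frac{N(N+L)}{2L}.
\label{eq:uniform}
\end{equation}

Any $i$ caches request at most $\min\{N,\cL_1+\cdots+\cL_i\}$ files, and $\binom{\Lambda-i}{t}$ is nonincreasing in $i$. So Lemma \ref{lem:alpha} gives
\begin{equation}
\max_{\mathbf d}\alpha(\mathbf d)=P\sum_{i=1}^{j}|\cB_i|\binom{\Lambda-i}{t}.
\label{eq:alphamax}
\end{equation}
For $t=1$ this equals $P(N\Lambda-s)$.

\section{Improved Delivery Scheme for Non-distinct Demands}
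\label{sec:scheme}
In this section $t=1$, and $X^n_\lambda$ is the subfile of $X^n$ stored in cache $\lambda$. The server colours some of the symbols of the requested files and sends their uncoloured symbols directly. For each colour class $x_1,\ldots,x_m$, it sends the $m-1$ differences $x_i-x_1$ with $i\ge2$. Each colour used thus saves one transmission. A cache that stores one symbol of a class can recover the whole class. Hence the delivery is valid under the following condition.
\begin{quote}
(C) For every $\lambda$, each colour that occurs in a file of $\cD_\lambda$ also occurs in cache $\lambda$.
\end{quote}

\subsection{Motivating Example}
Let $N=5$, $\Lambda=10$ and $M=1/2$, with two users at each cache. Suppose that the demand sets are the ten pairs of files. Take $P=4$. Give each file three colours of its own, and give each pair of files two colours.

At the cache $\lambda$ with $\cD_\lambda=\{1,2\}$, the colours are placed as follows.
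\begin{itemize}
\item $X^1_\lambda$ gets the colours of file 1 and the first colour of $\{1,2\}$.
\item $X^2_\lambda$ gets the colours of file 2 and the second colour of $\{1,2\}$.
\item For $n=3,4,5$, $X^n_\lambda$ gets the colours of $\{1,n\}$ and $\{2,n\}$.
\end{itemize}
The other caches are treated in the same way. Condition (C) holds and 35 colours are used. There are $200-35=165$ transmissions, so the rate is $165/40=33/8$.

In the scheme of \cite{KDTR}, each of the two rounds serves one file from every pair, and hence at least four distinct files. Its rate is therefore at least $2\big(\binom{10}2-\binom62\big)/10=6$. The bound \eqref{eq:alphamax} corresponds to the rate $41/10$. We will see that $33/8$ is optimal.

\subsection{General Delivery Phase}
The general scheme also attaches colours to pairs of files, much as the storage codes of \cite{SRKR} attach symbols to pairs of nodes.

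\begin{thm}
\label{thm:scheme}
Let $N\le K$ and $t=1$, and let $P$ be a common multiple of $2\cL_1,\ldots,2\cL_j$. Over any field, every demand can be served by at most $P(N\Lambda-s+\eps)$ linear transmissions, each involving at most two symbols. If $j\le2$ or $j=\Lambda$, then $P(N\Lambda-s)$ such transmissions suffice.
\end{thm}
\begin{IEEEproof}
If $j=\Lambda$, then \eqref{eq:pue} equals $P(N\Lambda-s)$. So assume $j<\Lambda$. Let $N'\le N$ files be requested, and ignore the other files.

\emph{The case $j\le2$.} Give each file $n$ its own $P$ colours, and place them on $X^n_\lambda$ whenever $n\in\cD_\lambda$. Take $P\max\{N'-\cL_1,0\}$ further colours. Place each of them once in every cache $\lambda$, on the subfiles $X^n_\lambda$ with $n\notin\cD_\lambda$. There is room because $|\cD_\lambda|\le\cL_1$, and (C) holds. The number of transmissions is $P(N'\Lambda-N'-\max\{N'-\cL_1,0\})$. This is nondecreasing in $N'$, since $\Lambda\ge2$, and equals $P(N\Lambda-s)$ at $N'=N$.

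\emph{The general case.} Put $\omega_n=\cL_i$ for $n\in\cB_i$. Number the requested files $1,\ldots,N'$ in nondecreasing order of the first cache that requests them. Caches $1,\ldots,i-1$ request at most $\cL_1+\cdots+\cL_{i-1}$ files, so they request no file in $\cB_i$. Therefore
\begin{equation}
|\cD_\lambda|\le\omega_n\quad\text{whenever } n\in\cD_\lambda.
\label{eq:omega}
\end{equation}
Take disjoint sets of colours $\Gamma_n$ for the files and $\Gamma_{an}=\Gamma_{na}$ for the pairs of distinct files, with
$$|\Gamma_n|=\frac{P(\omega_n+1)}{2\omega_n},\qquad|\Gamma_{an}|=\frac{P}{\max\{\omega_a,\omega_n\}}.$$
Split $\Gamma_{an}$ into equal halves $\Gamma_{an}^a$ and $\Gamma_{an}^n$. On distinct symbols of $X^n_\lambda$, place the colours of
$$\bigcup_{a\in\cD_\lambda}\Gamma_{an}\quad\text{if } n\notin\cD_\lambda,
\qquad\qquad
\Gamma_n\cup\bigcup_{a\in\cD_\lambda\setminus\{n\}}\Gamma^n_{an}\quad\text{if } n\in\cD_\lambda.$$
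By \eqref{eq:omega}, the first set has at most $\sum_{a\in\cD_\lambda}P/\omega_a\le P$ colours. The second has at most
$$\frac{P(\omega_n+1)}{2\omega_n}+(\omega_n-1)\frac{P}{2\omega_n}=P$$
colours. So the colouring is possible.

Every colour in file $n$ belongs to $\Gamma_n$ or to some $\Gamma_{an}$. Let $n\in\cD_\lambda$. Then $\Gamma_n$ occurs in $X^n_\lambda$. If $a\notin\cD_\lambda$, then $\Gamma_{an}$ occurs in $X^a_\lambda$. If $a\in\cD_\lambda$, its two halves occur in $X^a_\lambda$ and $X^n_\lambda$. This proves (C), and it shows that every colour is used.

Since $\omega_n$ is nonincreasing, the number of colours is $P\sigma(N')$, where
$$\sigma(N')=\sum_{n=1}^{N'}\Big(\frac{N'-n+\frac12}{\omega_n}+\frac12\Big).$$
We have $\sigma(N')-\sigma(N'-1)\le\frac12+\sum_{n\le N}1/\omega_n\le j+\frac12<\Lambda$. So the number of transmissions, $P(N'\Lambda-\sigma(N'))$, is largest at $N'=N$.

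Finally, if $\cB_i$ has $m$ files and is preceded by $p$ files, it contributes $m(N-p-m/2)/\cL_i+m/2$ to $\sigma(N)$. For $i<j$ this is $N-p$. For $i=j$ it is $b^2/(2L)+b/2=b-\eps$. Hence $\sigma(N)=s-\eps$.
\end{IEEEproof}

\section{Lower Bound Beyond the Generalized Independence Number}
\label{sec:converse}
We now show that the term $\eps$ can be unavoidable. The method is to bound the uncertainty about the library that remains after the broadcast.

A \emph{decoding system} with budget $\beta$ consists of random variables $W_n$ and $Z_{\lambda,n}$, demand sets $\cD_\lambda$, and a background variable $\Theta$. All entropies in the system are conditioned on $\Theta$, which is left out of the notation. With $W_G=(W_n)_{n\in G}$, we require
\begin{equation}
H(Z_{\lambda,n}\mid W_n)=0,\qquad H(Z_{\lambda,n})\le\beta,\qquad H(W_{\cD_\lambda}\mid Z_{\lambda,1},\ldots,Z_{\lambda,N})=0.
\label{eq:system}
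\end{equation}
We again call $W_n$ a file and $(Z_{\lambda,n})_n$ a cache. For every $G\subseteq[N]$, \eqref{eq:system} gives
\begin{equation}
H(W_{\cD_\lambda}\mid W_G)\le\sum_{n\notin G}H(Z_{\lambda,n})\le(N-|G|)\beta.
\label{eq:peel}
\end{equation}
If some files are added to $\Theta$, the remaining files form a decoding system with the same budget.

Conditions \eqref{eq:system} resemble centralized repair of several failed storage nodes \cite{RKV,ZoW}, with $\cD_\lambda$ as the failed set. The bound \eqref{eq:hk} below has the shape of the file size of the cooperative regenerating codes in \cite{WaZ}. For storage, a bound of this shape is derived in \cite{RKV} under a divisibility condition or under an extra assumption on the entropies of the nodes. Neither is available here, and the failed nodes also contribute data, so we give a direct proof.

Let $0<b<L$, $g=\gcd(L,b)$ and $\ell=L/g$. Divide a set of $2L+b$ files into groups of $g$ files. Call $2\ell$ of the groups \emph{inner}, and the other $b/g$ groups \emph{outer}. The \emph{core family} on these files consists of
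\begin{itemize}
\item all unions of $\ell$ inner groups, and
\item all unions of the outer groups with $\ell-b/g$ inner groups.
\end{itemize}
Each member has $L$ files. The number of members is $\binom{2\ell}{\ell}+\binom{2\ell}{\ell-b/g}$, which is at most
\begin{equation}
c=\binom{2\ell+1}{\ell}\le\frac34\,4^{L}.
\label{eq:c}
\end{equation}

\begin{lem}
\label{lem:core}
Let $0<b<L$. If a decoding system has $N=2L+b$ files and its demand sets include the core family, then
$$H(W_{[N]})\le\frac{N(N+L)}{2L}\,\beta=(3L+3b-\eps)\beta.$$
\end{lem}
\begin{IEEEproof}
Treating each group as one file divides $N$, $L$ and $b$ by $g$ and multiplies $\beta$ by $g$. This does not change the claim, so assume $g=1$. Put $k=L+b$. Let $h(r)$ be the average of $H(W_G)$ over all sets $G$ of $r$ inner files, and let $\Delta_r=h(r+1)-h(r)$.

The complement of any set of $k$ inner files is a demand set. So \eqref{eq:peel} gives $H(W_{[N]})\le h(k)+L\beta$. Since $k(2N-b)+2L^2=N(N+L)$, it is enough to prove
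\begin{equation}
2L\,h(k)\le k(2N-b)\beta.
\label{eq:hk}
\end{equation}

\emph{Step 1: Three direct bounds.} List the inner files as $a_1,\ldots,a_L,m_1,\ldots,m_L$. Let $\lambda$ be a cache with $\cD_\lambda=\{a_1,\ldots,a_L\}$, fixed once for each such set. Write
$$A^u=(W_{a_1},\ldots,W_{a_u}),\qquad V_y=W_{m_y},\qquad U_y=Z_{\lambda,m_y}.$$
For a sequence $T$, write $T_x^y=(T_x,\ldots,T_y)$ and $T^y=T_1^y$. From now on every expression is averaged over all $(2L)!$ lists. In particular, the entropy of one listed file given $r$ other listed files equals $\Delta_r$. Define
$$J=H(U^b\mid A^L),\qquad Q=H(U_{b+1}^L\mid V^b).$$
Cache $\lambda$ determines $A^L$ and contains $U^L$, and $V^b$ determines $U^b$. Hence
\begin{equation}
h(L)+J\le N\beta,\qquad h(k)-h(b)=H(A^L\mid V^b)\le Q+(N-L)\beta,\qquad Q\le(L-b)\beta.
\label{eq:three}
\end{equation}

\emph{Step 2: A second bound on $Q$.} Fix $v\in\{0,\ldots,b-1\}$. For $y=b+1,\ldots,L$, put $S_y=A^{k-v-y}$. This is defined because $1\le k-v-y\le L-1$. Let $S_{L+1}$ be empty. Each $S_{y+1}$ is a function of $S_y$. With all sums taken over $b+1\le y\le L$, the chain rule gives
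\begin{equation}
Q=\sum_yI(S_y;U_y\mid U_{b+1}^{y-1},V^b)+\sum_yH(U_y\mid S_y,U_{b+1}^{y-1},V^b).
\label{eq:split}
\end{equation}

For the first sum we use summation by parts, as in the Csisz\'ar sum identity \cite{CsK}. For any sequence $T$,
\begin{align*}
\sum_yI(S_y;T_y\mid T_{b+1}^{y-1},V^b)
&=\sum_y\big[I(S_y;T_{b+1}^{y}\mid V^b)-I(S_y;T_{b+1}^{y-1}\mid V^b)\big]\\
&=\sum_y\big[I(S_y;T_{b+1}^{y}\mid V^b)-I(S_{y+1};T_{b+1}^{y}\mid V^b)\big]\\
&=\sum_yI(S_y;T_{b+1}^{y}\mid S_{y+1},V^b).
\end{align*}
The last expression does not decrease when $T=U$ is replaced by $T=V$, because $U_y$ is a function of $V_y$. The first sum in \eqref{eq:split} is therefore at most
\begin{equation}
\sum_yI(S_y;V_y\mid V^{y-1})=\sum_y(\Delta_{y-1}-\Delta_{k-1-v}).
\label{eq:first}
\end{equation}

For the second sum, put $J_v=H(U_{v+1}\mid A^L,V^v)$. Exchanging $m_y$ and $m_{v+1}$ in the list shows that $H(U_y\mid A^L,V^v)=J_v$. Thus
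\begin{align}
H(U_y\mid S_y,U_{b+1}^{y-1},V^b)&\le H(U_y\mid S_y,V^v)\notag\\
&=I(U_y;A^L\mid S_y,V^v)+J_v\notag\\
&\le I(V_y;A^L\mid S_y,V^v)+J_v=\Delta_{k-y}-\Delta_{L+v}+J_v.
\label{eq:second}
\end{align}
Both $\sum_y\Delta_{y-1}$ and $\sum_y\Delta_{k-y}$ equal $h(L)-h(b)$. So \eqref{eq:split}--\eqref{eq:second} give
\begin{equation}
Q\le2\big(h(L)-h(b)\big)-(L-b)\big(\Delta_{k-1-v}+\Delta_{L+v}-J_v\big).
\label{eq:Qv}
\end{equation}

\emph{Step 3: Combining the bounds.} Sum \eqref{eq:Qv} over $v=0,\ldots,b-1$. Both $\sum_v\Delta_{k-1-v}$ and $\sum_v\Delta_{L+v}$ equal $h(k)-h(L)$. Also $\sum_vJ_v\le\sum_vH(U_{v+1}\mid A^L,U^v)=J$. Hence
$$bQ\le2b\big(h(L)-h(b)\big)-2(L-b)\big(h(k)-h(L)\big)+(L-b)J.$$
Rearranging and applying the last two bounds in \eqref{eq:three}, we get
\begin{align*}
2L\big(h(k)-h(L)\big)&\le2b\big(h(k)-h(b)\big)-bQ+(L-b)J\\
&\le2b(N-L)\beta+bQ+(L-b)J\\
&\le b(2N-k)\beta+(L-b)J.
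\end{align*}
Add $2L$ times the first bound in \eqref{eq:three}. Since $J\ge0$, the result is $2Lh(k)\le\big(2LN+b(2N-k)\big)\beta=k(2N-b)\beta$, which is \eqref{eq:hk}.
\end{IEEEproof}

Return now to a general $N\le K$. Suppose that $j\ge3$, $b<L$ and $\cL_{j-2}=L$. Then $\cB_{j-2}\cup\cB_{j-1}\cup\cB_j$ has $2L+b$ files. In this situation we call the demand sets \emph{critical} if they include $\cB_1,\ldots,\cB_{j-3}$ and the core family on these last $2L+b$ files.

\begin{lem}
\label{lem:total}
In a decoding system, $H(W_{[N]})\le s\beta$ if the demand sets include $\cB_1,\ldots,\cB_j$. If the demand sets are critical, then $H(W_{[N]})\le(s-\eps)\beta$.
\end{lem}
\begin{IEEEproof}
By \eqref{eq:peel}, if $\cB_i$ is a demand set, its entropy given the earlier blocks is at most $\beta$ times the $i$th term of $s$. The chain rule gives the first claim. For the second, use this bound for $i\le j-3$. Then add those blocks to $\Theta$ and apply Lemma \ref{lem:core} to the remaining files. The last three terms of $s$ add up to $3L+3b$.
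\end{IEEEproof}

For a permutation $\pi$ of $[N]$, let $\pi\mathbf d$ be the demand obtained by replacing each request $n$ by $\pi(n)$.

\begin{thm}
\label{thm:converse}
Let $N\le K$. Consider any uncoded prefetching with memory $M$, and any deliveries, linear or not, with rates $R(\mathbf d)$. Let $\pi$ be a uniformly random permutation of $[N]$. If the demand sets of $\mathbf d$ include $\cB_1,\ldots,\cB_j$, then $\mathbb E\,R(\pi\mathbf d)\ge N-sM/N$. If they are critical, then
$$\mathbb E\,R(\pi\mathbf d)\ge N-(s-\eps)\frac MN.$$
\end{thm}
\begin{IEEEproof}
Choose $\pi$ independently of the files, and let $Y$ be the broadcast for $\pi\mathbf d$. Put $\Theta=(\pi,Y)$, $W_n=X^{\pi(n)}$ and $Z_{\lambda,n}=Z_\lambda^{\pi(n)}$. The expected number of symbols in $Z_{\lambda,n}$ is at most $MF/N$. So these variables form a decoding system with $\beta=MF/N$ and the demand sets of $\mathbf d$. Moreover,
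$$H(W_{[N]}\mid\pi,Y)\ge NF-H(Y\mid\pi)\ge NF-F\,\mathbb E\,R(\pi\mathbf d).$$
Lemma \ref{lem:total} now gives both claims.
\end{IEEEproof}

\begin{exmp}
\label{ex:five}
In the motivating example, $j=3$, $L=2$, $b=1$, $s=9$ and $\eps=1/4$. The core family consists of all ten pairs of files. Theorem \ref{thm:converse} gives $R^*_{\text{worst}}(1/2)\ge5-\frac{35}{4}\cdot\frac1{10}=\frac{33}8$. So no uncoded prefetching and no delivery improves on that example. For SC prefetching with $P=1$, this demand has $\alpha=41$ and $\kappa\ge42$.
\end{exmp}

\section{Optimal Peak Rate and Optimal Error Correcting Delivery Scheme}
\label{sec:optimal}
The bounds of the last two sections meet under either of the following conditions, where $c$ is defined in \eqref{eq:c}.
\begin{itemize}
\item[(A)] $b=L$, or $j\le2$, or $j=\Lambda$.
\item[(B)] $b<L$, $j\ge3$, and there are $c$ caches $j-2,\ldots,j-3+c$, all with $L$ users.
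\end{itemize}

\begin{thm}
\label{thm:main}
Consider any association profile, $N\le K$ and $0\le M\le N/\Lambda$. Under uncoded prefetching,
\begin{equation}
N-s\frac MN\ \le\ R^*_{\text{worst}}(M)\ \le\ N-\Big(s-\frac{b(L-b)}{2L}\Big)\frac MN.
\label{eq:main}
\end{equation}
The lower bound is an equality under (A), and the upper bound is an equality under (B). For a given profile, at most $\cL_14^{\cL_1}$ values of $N\in[K]$ satisfy neither condition. The two bounds always differ by at most $\cL_1/(8\Lambda)$.
\end{thm}
\begin{IEEEproof}
Rate $N$ is achievable at $M=0$. By Theorem \ref{thm:scheme}, rate $N-(s-\eps)/\Lambda$ is achievable at $M=N/\Lambda$, and rate $N-s/\Lambda$ is achievable there under (A). Memory sharing gives the corresponding lines.

If cache $i$ requests $\cB_i$ for each $i\le j$, Theorem \ref{thm:converse} gives the lower bound in \eqref{eq:main}. Under (B), let cache $i$ request $\cB_i$ for $i\le j-3$, and let the next $c$ caches request all the members of the core family. These demand sets are critical, so Theorem \ref{thm:converse} matches the upper bound.

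Suppose that neither condition holds, and fix the value of $L$. Then $b<L$, and $j$ is among the first two or the last $\binom{2L+1}{L}-3$ indices of the run of caches with $L$ users. This allows at most $(L-1)\cdot\frac34\,4^L$ values of $N$. The sum over $L\le\cL_1$ is at most $\cL_14^{\cL_1}$. Finally, $\eps\le L/8$ and $M/N\le1/\Lambda$.
\end{IEEEproof}

The cases $j\le2$ and $j=\Lambda$ show that the term $\eps$ can disappear when there are too few caches before or after cache $j$. We do not claim that the run length $c$ in (B) is the least possible.

\begin{cor}
Let each cache have $L$ users, with $2L\le N\le K$ and $0\le M\le N/\Lambda$. Put
$$R_0=N-\frac{N+L}{2L}\,M.$$
If $L$ divides $N$ or $\Lambda\ge N/L+4^L$, then $R^*_{\text{worst}}(M)=R_0$. In all cases,
$$(1-\eta)R_0\le R^*_{\text{avg}}(M)\le R_0,\qquad\text{where}\quad\eta=\binom NL\Big(1-\frac{L!}{N^L}\Big)^{\Lambda}.$$
\end{cor}
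\begin{IEEEproof}
The first claim and the bound $R^*_{\text{avg}}\le R_0$ follow from Theorem \ref{thm:main}, \eqref{eq:uniform} and \eqref{eq:c}. By the union bound, with probability at least $1-\eta$ every $L$-subset of $[N]$ is a demand set. The demand sets then include all the blocks if $b=L$, and are critical if $b<L$. This event and the distribution of $\mathbf d$ are invariant under permutations of the files. By Theorem \ref{thm:converse}, the expected rate given the event is at least $R_0$.
\end{IEEEproof}

For fixed $N$ and $L$, the average rate is thus determined up to a term exponentially small in $\Lambda$.

Under (B) the worst demand has $\alpha<\kappa$, so \eqref{eq:dsc} does not show that concatenation is optimal. We use Lemma \ref{lem:total} with a noisy broadcast instead.

\begin{thm}
\label{thm:ec}
Let $\Lambda\ge2$ and $N\le K$. Consider SC prefetching with $t=1$ and $P$ as in Theorem \ref{thm:scheme}. Assume (A) or (B), and put $\kappa_0=P(N\Lambda-s)$ under (A) and $\kappa_0=P(N\Lambda-s+\eps)$ under (B). If $\delta=1$ or $q\ge\kappa_0+2\delta$, then the least worst case length of a $\delta$-error correcting delivery, linear or not, is
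$$N_q[\kappa_0,2\delta+1].$$
It is attained by concatenation.
\end{thm}
\begin{IEEEproof}
Concatenating the scheme of Theorem \ref{thm:scheme} with a shortest linear code gives this length.

For the converse, take the worst demand used in the proof of Theorem \ref{thm:main}, and a $\delta$-error correcting delivery $Y$ of length $\cN$. Let $E$ be uniform on the vectors of weight at most $\delta$ and independent of the files. The files and their subfiles form a decoding system with $\Theta=Y+E$ and $\beta=P$. By Lemma \ref{lem:total},
\begin{equation}
\kappa_0\le I(X^1,\ldots,X^N;Y+E)=H(Y+E)-H(E)\le\cN-\log_q\sum_{i=0}^{\delta}\binom{\cN}{i}(q-1)^i.
\label{eq:hamming}
\end{equation}

For $\delta=1$ this says that $\cN\le(q^{\cN-\kappa_0}-1)/(q-1)$. So $\mathbb{F}_q^{\cN-\kappa_0}$ contains $\cN$ pairwise linearly independent vectors. They are the columns of a parity check matrix of a shortened Hamming code, with dimension at least $\kappa_0$ and distance at least 3. Hence $\cN\ge N_q[\kappa_0,3]$.

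For general $\delta$ we use the Singleton argument of \cite{DSC}. Two libraries that agree on a cache and differ on a file requested there have broadcasts at distance at least $2\delta+1$. Deleting $2\delta$ coordinates therefore leaves a valid delivery for an error-free link. By \eqref{eq:hamming} with no errors, $\cN\ge\kappa_0+2\delta$. A Reed--Solomon code has this length when $q\ge\kappa_0+2\delta$.
\end{IEEEproof}

\begin{exmp}
Take the system of Example \ref{ex:five} with $q=2$, $P=4$ and $\delta=1$. Here $\alpha=164$ and $\kappa=\kappa_0=165$. The bounds \eqref{eq:dsc} place the optimal linear length between $N_2[164,3]=172$ and $N_2[165,3]=173$. By Theorem \ref{thm:ec} the optimal length is 173, even for nonlinear schemes. It is attained with a $[173,165,3]_2$ code.
\end{exmp}

\section{Generalized Independence Number for Larger Caches}
\label{sec:alpha}
We now consider SC prefetching with arbitrary $t$, and decide when the $\alpha$ and $\kappa$ bounds meet for all demands.

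The converses use the polymatroid method for index coding \cite{BKL}. For a broadcast $Y$ and a set $\cS$ of subfiles, let $P\rho(\cS)$ be the entropy of $Y$ given all subfiles outside $\cS$. Since the subfiles are independent, $\rho$ is nonnegative, nondecreasing and submodular. Suppose that cache $\lambda$ stores no member of $\cS$, and that $\cS'\subseteq\cS$ consists of subfiles requested there. Then $Y$ and the subfiles outside $\cS$ determine $\cS'$, so
\begin{equation}
\rho(\cS)=|\cS'|+\rho(\cS\setminus\cS').
\label{eq:rho}
\end{equation}

\begin{thm}
\label{thm:dichotomy}
Consider SC prefetching with $0\le t\le\Lambda$, over any finite field.
\begin{itemize}
\item[(a)] If $t=0$ or $t\ge\Lambda-2$, then $\alpha(\mathbf d)=\kappa(\mathbf d)$ for every profile, every $N$, every demand and all sufficiently large $P$. Concatenation is then an optimal linear $\delta$-error correcting delivery for every $\delta$.
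\item[(b)] If $1\le t\le\Lambda-3$, there is a demand with $N=4$ and profile $(2,2,2,1,\ldots,1)$ such that, for every $P$, every delivery has length at least $\alpha(\mathbf d)+\frac P2\binom{\Lambda-4}{t-1}>\alpha(\mathbf d)$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
(a) The cases $t=0$ and $t=\Lambda$ are immediate. For $t=\Lambda-1$, discard repeated requests within each cache. Then \eqref{eq:pue} gives $P\max_\lambda|\cD_\lambda|=\alpha(\mathbf d)$ transmissions.

Let $t=\Lambda-2$. We align interference using the columns of an MDS matrix, as in \cite{SDL}. Write $X^n(\lambda,\mu)=X^n(\mu,\lambda)$ for the subfile missing from caches $\lambda$ and $\mu$, and regard it as an element of $\mathbb{F}_{q^P}$. By Lemma \ref{lem:alpha}, $\alpha(\mathbf d)=Pa$, where
$$a=\max_{\lambda\ne\mu}\big((\Lambda-1)|\cD_\lambda|+|\cD_\mu\setminus\cD_\lambda|\big).$$
For large $P$, a Vandermonde matrix supplies as many vectors in $\mathbb{F}_{q^P}^a$ as we need, any $a$ of which are linearly independent. Reserve disjoint sets $\mathcal V_\lambda$ of these vectors with $|\mathcal V_\lambda|=a-(\Lambda-1)|\cD_\lambda|$.

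For each ordered pair $\lambda\ne\mu$, assign distinct vectors of $\mathcal V_\lambda$ to the subfiles $X^n(\lambda,\mu)$ with $n\in\cD_\mu\setminus\cD_\lambda$. This is possible by the definition of $a$. Give each $X^n(\lambda,\mu)$ with $n\in\cD_\lambda\cap\cD_\mu$ a new vector of its own, and give all other subfiles the zero vector. Transmit the sum of all subfiles multiplied by their vectors.

Among the subfiles missing from cache $\lambda$, the unwanted ones carry zero or a vector of $\mathcal V_\lambda$. The $(\Lambda-1)|\cD_\lambda|$ wanted ones carry distinct vectors outside $\mathcal V_\lambda$. These vectors and $\mathcal V_\lambda$ together number $a$, so they are independent and the wanted subfiles can be decoded. Hence $\kappa(\mathbf d)\le Pa$. The statement on concatenation follows from \eqref{eq:dsc}.

(b) Let $\cD_1=\{2,3\}$, $\cD_2=\{1,3\}$, $\cD_3=\{1,2\}$, and $\cD_\lambda=\{4\}$ for $\lambda\ge4$. Put $p_i=\binom{\Lambda-i}{t}$. One cache requests at most two files and two caches request at most three. So Lemma \ref{lem:alpha} gives $\alpha(\mathbf d)=P(2p_1+p_2+p_3)$, attained by an ordering that starts with $1,2,4$.

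Write $\langle n;B\rangle$ for the set of subfiles of file $n$ stored in no cache of $B$. It has $p_{|B|}$ members. For $i=2,3$, put $\cS_i=\langle i;i\rangle\cup\langle4;i\rangle$. Monotonicity and \eqref{eq:rho} at cache $i$ give
$$H(Y)/P\ge2p_1+\rho(\cS_i).$$
Using cache 4 in the same way,
$$\rho(\cS_2\cap\cS_3)\ge|\langle4;2,3,4\rangle|=p_3.$$
Using cache 1 and then cache 4,
$$\rho(\cS_2\cup\cS_3)\ge2p_2+\rho\big(\langle4;1,2\rangle\cup\langle4;1,3\rangle\big)\ge2p_2+2p_3-p_4.$$
By submodularity, $2H(Y)/P\ge4p_1+2p_2+2p_3+(p_3-p_4)$. Since $p_3-p_4=\binom{\Lambda-4}{t-1}$, the claim follows.
\end{IEEEproof}

Part (b) concerns one demand. Lemma \ref{lem:core} shows that \eqref{eq:alphamax} also fails to give the worst case length, on a range of $t$ that grows linearly with $\Lambda-j$.

\begin{cor}
Let $N\le K$ and assume (B). Under SC prefetching with $t\ge1$, some demand requires at least
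$$\max_{\mathbf d}\alpha(\mathbf d)+P\binom{\Lambda-j+2}{t-1}\Big(\eps-\frac{(L+3b)(t-1)}{\Lambda-j+2}\Big)$$
transmissions.
\end{cor}
\begin{IEEEproof}
Use the critical demand from the proof of Theorem \ref{thm:main}. Put $\Lambda'=\Lambda-j+3$ and $e_i=\binom{\Lambda'-i}{t-1}$. Let $\cS$ consist of the subfiles of the last $2L+b$ files that are stored in none of the caches $1,\ldots,j-3$. Monotonicity and \eqref{eq:rho}, applied at these caches in turn, give
$$H(Y)/P\ge\sum_{i\le j-3}\cL_i\binom{\Lambda-i}{t}+\rho(\cS).$$
Let $\Theta$ consist of $Y$ and all subfiles outside $\cS$. The subfiles in $\cS$ then form a decoding system with $2L+b$ files and budget $Pe_1$. Its total entropy is $P(|\cS|-\rho(\cS))$, so Lemma \ref{lem:core} gives
$$\rho(\cS)\ge|\cS|-(3L+3b-\eps)e_1.$$
By Pascal's rule, the last three terms of the sum in \eqref{eq:alphamax} add up to $|\cS|-(2L+b)e_1-(L+b)e_2-be_3$. Therefore
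$$\frac{H(Y)-\max_{\mathbf d}\alpha(\mathbf d)}{P}\ge\eps e_1-(L+b)(e_1-e_2)-b(e_1-e_3).$$
To finish, use $e_1-e_2=e_1(t-1)/(\Lambda'-1)$ and $e_1-e_3\le2(e_1-e_2)$.
\end{IEEEproof}

\section{Conclusion}
For $M\le N/\Lambda$ and every association profile, we found the optimal peak rate of shared caches under uncoded prefetching for all but at most $\cL_14^{\cL_1}$ library sizes $N\le K$. Under condition (B), the answer contains a term $b(L-b)/(2L)$ that the generalized independence number misses. At $M=N/\Lambda$, concatenation is nevertheless optimal for one error, and for several errors over large fields. For SC prefetching with long subfiles, the generalized independence number is tight for all profiles and demands exactly when $t=0$ or $t\ge\Lambda-2$. This paper does not determine the exact peak rate for the exceptional library sizes or at intermediate cache sizes.

\end{document}
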